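# ON THE COMPLEXITY OF CORE EQUIVALENCE IN LINEAR PROGRAMMING GAMES

Claude

*Autonomous unpublished manuscript*

The core of an LP-game with rational data shrinks to the set of dual payoffs after finitely many replications. We ask how hard it is to tell how many are needed. For every fixed $\varepsilon>0$ it is $\Pi_2^p$-hard to distinguish $n$-player games which need no replication from those which need more than $n^{1-\varepsilon}$ copies of each player. The exponent is optimal unless NP = coNP: for a gap of order $n\log^2 n$ the problem drops to coNP, and it remains coNP-hard for exponential gaps. We also show that equality of the core and the set of dual payoffs is $\Pi_2^p$-complete for unweighted assignment games in which each player owns at most three vertices.

**1. Introduction.** In an LP-game each player owns some resources, and a coalition earns the value of a linear program whose right-hand side is its pooled endowment. Owen [10] showed that paying for the resources at optimal dual prices gives a point of the core. Such *dual payoffs* are easy to compute. It is therefore useful to know when they exhaust the core, either in the given game or after each player is replicated $r$ times.

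Owen proved that a finite $r$ suffices when the dual solution is unique, and Rosenmüller [12] bounded $r$ in that case. Samet and Zemel [13] characterized equality for each $r$, and deduced finite convergence when the data are rational or the dual payoff is unique. They also found two classes of games which need no replication. These extend the assignment games of Shapley and Shubik [15] and the simple network games of Kalai and Zemel [8].

The characterization in [13] refers to exponentially many coalitions, and its two classes require each player to own a single resource. We ask how far these results can be improved. The closest complexity results known to us concern a different question, namely whether a given vector lies in the core. This is coNP-complete for linear production games (Fang, Zhu, Cai and Deng [3]) and for matching games in which a player may own three vertices (Benedek et al. [1]). We know of no earlier hardness result for equality of the two sets, or for the number of replications which it requires.

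In §3 we consider any condition which holds for all games needing no replication, and which guarantees that $n^{1-\varepsilon}$ replications suffice. We show that every such condition is $\Pi_2^p$-hard to test. Thus, unless NP = coNP, neither the condition nor its negation always has a short certificate. For games with a unique dual payoff we prove NP-hardness with the same gap. We then show that a gap of order $n\log^2n$ does allow short certificates of inequality. In §4 we turn to games without replication. There the equality problem becomes $\Pi_2^p$-complete as soon as the players of an assignment game may own three vertices each.

The reduction in §3 uses local distributions in the manner of Sherali and Adams [16]. It also uses the expanders of Guruswami, Umans and Vadhan [4], in the linear form noted by Cheraghchi [2]. The idea of recording an assignment by tables of polynomial evaluations, and recovering it from tables of small support, underlies OpenAI's recent hardness proof for the closest vector problem, as described and adapted by Hair and Sahai [5]. They have since obtained NP-hardness with optimal exponents for shortest vectors and minimum distance [6]. Lemma 2 below belongs to this circle of ideas, although it uses none of those results.

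**2. Definitions and preliminaries.** Let $N$ be a set of $n$ players. We write $t^S$ for the indicator vector of $S\subseteq N$, and put $e=t^N$ and $x(S)=xt^S$. An *LP-system* consists of rational matrices $A,B$ and a rational vector $c$ such that

$$F(t)=\max\{cy\mid Ay\le Bt\}$$

is finite on $\mathbb R^n_+$. It defines the game $V(S)=F(t^S)$. The set $D$ of dual payoffs consists of the vectors $uB$, where $u$ is an optimal dual solution at $t=e$.

Let $\Gamma_r=\{0,1,\dots,r\}^n$. As in [13], and by the homogeneity of $F$, the set $D$ and the core $C^r$ of the $r$-fold replica are given by

$$D=\{x\mid xe=F(e),\ xt\ge F(t)\text{ for all }t\in\mathbb R^n_+\},$$

$$C^r=\{x\mid xe=F(e),\ xt\ge F(t)\text{ for all }t\in\Gamma_r\}.$$

Thus $C=C^1$ is the core of $V$, and $C^1\supseteq C^2\supseteq\dots\supseteq D$. The *replication number* $\rho$ is the least $r$ with $C^r=D$. It is finite by [13, Corollary 2].

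We use the standard algorithms and size bounds for linear programs and linear Diophantine equations [14]. The class $\Pi_2^p$ consists of the properties of the form "for every short string there is a short string which passes a polynomial-time test." Deciding a formula $\forall p\,\exists p'\,\varphi(p,p')$, with $\varphi$ in 3-conjunctive normal form, is complete for this class [18].

LEMMA 1. *Deciding whether $C^r=D$, with $r$ given in binary, is in $\Pi_2^p$.*

PROOF. The sets differ exactly when some vertex of the polytope $C^r$ lies outside $D$. The constraints defining $C^r$ each have polynomial size, hence so do its vertices. Membership in $D$ is tested by linear programming, and membership in $C^r$ is in coNP. Q.E.D.

In our two main constructions the players are divided into $l\ge1$ *pairs* $N_i=\{(i,0),(i,1)\}$ and a set $J$ of *singles*. Consider the cross-polytope

$$O=\Big\{x\ \Big|\ x_j=0\ (j\in J),\quad x_{i0}=-x_{i1}\ (i\le l),\quad \sum_i|x_{i1}|\le1\Big\}.$$

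Given the equations, the last condition says that $\sum_i x_{ip_i}\ge-1$ for every $p\in\{0,1\}^l$. A vector, or the coalition which it indicates, is of *type $p$* if for every $i$ it equals $1$ at $(i,p_i)$ and $0$ at $(i,1-p_i)$. Let $x^p$ be the point of $O$ with $x^p_{ip_i}=-1/l$ for all $i$. Then $(1+\eta)x^p\notin O$ for every $\eta>0$.

**3. The number of replications needed for convergence.** We begin with the lower bounds. Both come from the same construction.

THEOREM 1. *For every fixed $\varepsilon\in(0,1)$ it is $\Pi_2^p$-hard, under deterministic polynomial-time many-one reductions, to distinguish LP-systems with $\rho=1$ from those with $\rho>n^{1-\varepsilon}$.*

THEOREM 2. *The same distinction is NP-hard for LP-systems in which $D$ is a single point.*

Start from a formula $\forall p\,\exists p'\,\varphi$ with $l\ge1$ universal variables. Replace each clause $\ell_1\vee\ell_2\vee\ell_3$ by the congruence $\ell_1+\ell_2+\ell_3+\zeta+\zeta'\equiv3\pmod 5$, where $\zeta,\zeta'$ are new 0-1 variables. This gives a system

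$$g_j(\xi)=d_j\quad(j=1,\dots,m),\qquad \xi\in\{0,1\}^k,\tag{1}$$

where the $g_j$ are linear forms over $\mathbb F_5$ and $m\le k$. The formula is true exactly when every $p\in\{0,1\}^l$ is the initial segment of a solution. By adding unused variables we make $k\ge2$ a power of two.

Fix an integer $s$ with $(s^2-1)/(s^2+3s+3)\ge1-\varepsilon$. Let $b$ be the least power of $5$ which is at least $80sk^4$, and set

$$h=b^s,\quad q=bh,\quad M=q^{s+1},\quad r=b^{s^2-1},\quad \delta=k^{-3},\quad R=20r/\delta .$$

Then $ksh\le\delta q$ and $R\le h^s/4\le M/4$.

Choose an irreducible polynomial $E$ of degree $k$ over $\mathbb F_q$. This takes deterministic polynomial time [17]. For $\xi\in\mathbb F_q^k$ put $f_\xi(z)=\sum_i\xi_iz^{i-1}$. For $\alpha\in\mathbb F_q$ let $H_\alpha(\xi)\in\mathbb F_q^{s+1}$ have the coordinates

$$(f_\xi^{h^j}\bmod E)(\alpha)\quad(j=0,\dots,s-1),\qquad\text{followed by}\qquad \sum_{j=1}^m\alpha^{j-1}g_j(\xi).$$

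Each $H_\alpha$ is additive, because $h$ is a power of the characteristic.

Theorem 3.3 of [4] concerns the first $s$ coordinates. It states that for any set $W\subseteq\mathbb F_q^k$ with $|W|\le h^s$, the number of their distinct value tuples on $W$, summed over $\alpha$, is at least $(q-(k-1)(h-1)s)|W|$. Consequently

$$\frac1q\sum_\alpha|H_\alpha(W)|\ge(1-\delta)|W|\qquad\text{whenever }|W|\le h^s.\tag{2}$$

We call the elements of $\mathbb F_q^{s+1}$ *labels*, and number them $1,\dots,M$.

Take a complete binary tree with leaves $1,\dots,k$. Introduce a 0-1 symbol $X_i$ for each leaf, and a label-valued symbol $Y_{v\alpha}$ for each node $v$ and each $\alpha\in\mathbb F_q$. A *pseudo-distribution* assigns a joint probability distribution, or *table*, to every set of at most five symbols. The tables must agree on common marginals. They must also satisfy the following relations with probability one, where $e_i$ is the $i$th unit vector:

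(a) $Y_{i\alpha}=H_\alpha(X_ie_i)$ at each leaf $i$.

(b) $Y_{v\alpha}=Y_{v'\alpha}+Y_{v''\alpha}$ when $v',v''$ are the children of $v$.

(c) At the root, the last coordinate of $Y_{v\alpha}$ is $\sum_j\alpha^{j-1}d_j$.

Each solution of (1) gives a pseudo-distribution in which all symbols are constant. We call a pseudo-distribution *concentrated* if each $Y_{v\alpha}$ lies, with probability at least $1-\delta$, in some set $\Sigma_{v\alpha}$ of at most $R$ labels.

LEMMA 2. *Suppose that a concentrated pseudo-distribution has $X_i=p_i$ with probability one for all $i$ in a set $I$, possibly empty. Then (1) has a solution with $\xi_i=p_i$ for $i\in I$.*

PROOF. Let $\Omega_v$ be the set of 0-1 vectors which vanish outside the leaves below $v$ and equal $p_i$ at those leaves $i$ below $v$ which belong to $I$. Every probability in this proof is computed in one table and then averaged over independent uniform $\alpha,\beta,\beta'\in\mathbb F_q$.

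For each $v$ and $\beta$ we shall define a guess $Z_{v\beta}\in\Omega_v$ which is a function of a single symbol. The error at $v$ is

$$\epsilon_v=\Pr[H_\alpha(Z_{v\beta})\ne Y_{v\alpha}].$$

At a leaf $i$ take $Z_{i\beta}=X_ie_i$, or $p_ie_i$ if $i\in I$. The error is zero by (a).

Let $v$ have children $v',v''$, and put $U_\beta=Z_{v'\beta}+Z_{v''\beta}\in\Omega_v$ and $\eta=\epsilon_{v'}+\epsilon_{v''}$. Consider the table of $Y_{v\alpha},Y_{v'\alpha},Y_{v''\alpha}$ and the two symbols which determine $U_\beta$. In it, additivity and (b) give

$$\Pr[H_\alpha(U_\beta)\ne Y_{v\alpha}]\le\eta.\tag{3}$$

It remains to replace $U_\beta$ by a function of one symbol.

Let $\nu$ be the law of $U_\beta$, averaged over $\beta$. Let $W$ be the set of $\xi\in\Omega_v$ such that $H_\alpha(\xi)\in\Sigma_{v\alpha}$ for at least half of the $\alpha$. By (3) and concentration, $\Pr[H_\alpha(U_\beta)\notin\Sigma_{v\alpha}]\le\eta+\delta$. Hence

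$$\nu(\Omega_v\setminus W)\le2(\eta+\delta).$$

Moreover $|W|<h^s$. Indeed, a subset of $W$ of size $h^s$ would have on average at most $R+h^s/2\le\frac34h^s$ images under $H_\alpha$, contrary to (2).

List $W$ as $\xi^1,\xi^2,\dots$ in order of nonincreasing $\nu$-mass. Let $\Delta_\alpha(y)$ be the first element of the list whose image under $H_\alpha$ is $y$. If there is none, let it be any element of $\Omega_v$. Let $\phi_j$ be the fraction of $\alpha$ for which $\Delta_\alpha(H_\alpha(\xi^j))\ne\xi^j$. For every $i\le |W|$, (2) gives

$$\sum_{j\le i}\phi_j=i-\frac1q\sum_\alpha|H_\alpha(\{\xi^1,\dots,\xi^i\})|\le\delta i .$$

Summation by parts now gives $\sum_j\nu(\xi^j)\phi_j\le\delta$. Therefore

$$\Pr[\Delta_{\beta'}(H_{\beta'}(U_\beta))\ne U_\beta]\le2\eta+3\delta.\tag{4}$$

Define $Z_{v\beta'}=\Delta_{\beta'}(Y_{v\beta'})$. Then $H_\alpha(Z_{v\beta'})=Y_{v\alpha}$ whenever

$$H_{\beta'}(U_\beta)=Y_{v\beta'},\qquad \Delta_{\beta'}(H_{\beta'}(U_\beta))=U_\beta,\qquad H_\alpha(U_\beta)=Y_{v\alpha}.$$

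These three events involve at most four symbols in all. By (3) and (4),

$$\epsilon_v\le4(\epsilon_{v'}+\epsilon_{v''})+3\delta.$$

The error at height $j$ is thus at most $3\delta(8^j-1)/7$. At the root $8^j=k^3$, so the error is less than $1/2$. By (c), some value $\xi$ of a root guess satisfies $\sum_j\alpha^{j-1}(g_j(\xi)-d_j)=0$ for more than $q/2$ values of $\alpha$. This polynomial in $\alpha$ has degree less than $m\le q/2$, so it vanishes identically. Hence $\xi$ is the required solution. Q.E.D.

We now define the game. There is one pair of players for each universal variable. There is one single $(v,\alpha,y)$ for each symbol $Y_{v\alpha}$ and each label $y$. Hence $n\le4kq^{s+2}\le b^{s^2+3s+3}$, and so $r\ge n^{1-\varepsilon}$.

The *profile* of a pseudo-distribution is the vector $a\in\mathbb R^n$ given by

$$a_{i0}=\Pr[X_i=0],\qquad a_{i1}=\Pr[X_i=1],\qquad a_{v\alpha y}=\Pr[Y_{v\alpha}\le y].$$

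A *uniform profile* is any nonnegative vector with $a_{i0}+a_{i1}=1$ and $a_{v\alpha y}=y/M$ throughout. Let $\mathcal P$ be the convex hull of the profiles of both kinds. For $\kappa\in\{0,1\}$ let $F(t)$ be the maximum of

$$-\kappa\lambda-2\|t-w\|_1$$

subject to

$$w=\lambda a+\sum_{i\le l}\sigma_it^{N_i}+\sum_{j\in J}\theta_jt^{J\setminus\{j\}},\qquad a\in\mathcal P,\quad\lambda,\sigma_i,\theta_j\ge0.\tag{5}$$

To write this as a linear program, split $\lambda$ between the two kinds of profiles and use tables and profiles scaled by their total mass. For fixed $s$ there are polynomially many tables, each of polynomial size. The LP-system can therefore be built in polynomial time.

LEMMA 3. *If (5) holds with $w\in\Gamma_r$ and $\lambda\ge1$, then $a=(1-\pi)a'+\pi a''$, where $0\le\pi<1$, $a'$ is the profile of a concentrated pseudo-distribution, and $a''$ is a uniform profile.*

PROOF. Each kind of profile forms a convex set. So $a$ is a mixture of one profile of each kind, with some weight $\pi\in[0,1]$ on the uniform one. Put $\Theta=\sum_j\theta_j$. For $j\in J$ we have $w_j=\lambda a_j+\Theta-\theta_j$. Since $a_{v\alpha M}=1$, it follows that $\lambda\le r$. Adding the inequalities $\Theta-\theta_j\le r$ for two different $j$ gives $\Theta\le2r$.

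Fix $v,\alpha$ and omit them from the notation. Put $G(0)=\Theta$ and

$$G(y)=\lambda a_y+\Theta=w_y+\theta_y\qquad(y=1,\dots,M).$$

The mixture gives label $y$ the probability $(G(y)-G(y-1))/\lambda$. Let $\tau=\delta/4$. Let $\Sigma$ consist of the label $1$ and all $y\ge2$ such that

$$\theta_y>\tau,\qquad\text{or}\qquad\theta_{y-1}>\tau,\qquad\text{or}\qquad G(y)-G(y-1)\ge1/2.$$

Then $|\Sigma|\le1+4r/\tau+2r\le R$.

Since $w$ is integral, for $y\notin\Sigma$ the whole interval $[G(y-1),G(y)]$ lies in $\mathbb Z+[0,\tau]$. These intervals have disjoint interiors and lie in $[\Theta,\Theta+\lambda]$. Their total length is therefore at most $\lceil\lambda\rceil\tau\le2\lambda\tau$. Thus the mixture gives the complement of $\Sigma$ probability at most $\delta/2$.

The uniform distribution gives this complement probability at least $1/2$, so $\pi\le\delta$. The pseudo-distribution then gives it probability at most $\delta/(2(1-\delta))\le\delta$. Q.E.D.

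PROOF OF THEOREMS 1 AND 2. We first show that $D=\kappa O$. Let $x\in\kappa O$. Then $\|x\|_\infty\le1$, and (5) gives $xw=\lambda\,xa$ with $xa\ge-\kappa$. Hence every feasible solution satisfies

$$xt-\big(-\kappa\lambda-2\|t-w\|_1\big)\ \ge\ \lambda(xa+\kappa)+\|t-w\|_1\ \ge\ 0.\tag{6}$$

So $F$ is finite and $F(t)\le xt$. The vector $e$ is a combination, with all coefficients positive, of the vectors $t^{N_i}$ and $t^{J\setminus\{j\}}$. Thus $F(e)=0$ and $\kappa O\subseteq D$.

Now let $x\in C$. The coalitions $N_i$ and $J\setminus\{j\}$ have nonnegative worth. Since $xe=0$, the same combination shows that each of them is paid exactly zero. Hence $x_{i0}=-x_{i1}$ for all $i$, and $x$ vanishes on $J$. Also $F(a)\ge-\kappa$ for every $a\in\mathcal P$. It follows that $x\in\kappa O$, provided that for every $p$ the inequality $xa\ge F(a)$ holds for some $a\in\mathcal P$ of type $p$.

For $x\in D$ the uniform profiles serve as such vectors $a$, and so $D=\kappa O$. If the formula is true, the solutions of (1) supply profiles of every type which are 0-1 vectors, that is, coalitions. In that case $C=D$.

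For Theorem 1 take $\kappa=1$, and suppose that some $p$ extends to no solution of (1). Let $t\in\Gamma_r$ satisfy $x^pt=F(t)$, and take an optimal solution at $t$. By (6), $t=w$ and $\lambda(x^pa+1)=0$.

Suppose that $\lambda>0$. Then $x^pa=-1$, so $a$ is of type $p$. Therefore $\lambda=t_{1,p_1}-t_{1,1-p_1}$ is an integer, and $\lambda\ge1$. The profile $a'$ of Lemma 3 is also of type $p$, and Lemma 2 yields a solution extending $p$. This is a contradiction.

Thus $x^pt=0$ for every constraint of $C^r$ which is tight at $x^p$. For small $\eta>0$ the vector $(1+\eta)x^p$ then lies in $C^r\setminus D$. Hence $\rho>r\ge n^{1-\varepsilon}$.

For Theorem 2 start from an instance of 3-satisfiability, add one universal variable which occurs in no clause, and take $\kappa=0$. Then $D=\{0\}$, and $C=D$ if the instance is satisfiable. Suppose that it is not, and let $t\in\Gamma_r$ have $F(t)=0$. Again $t=w$. If $t_{1,0}\ne t_{1,1}$, then $\lambda\ge|t_{1,0}-t_{1,1}|\ge1$, and Lemmas 3 and 2 yield a solution of (1), which is impossible. So $x^pt=0$ for all such $t$, for either $p\in\{0,1\}$. Hence $\eta x^p\in C^r\setminus D$ for small $\eta>0$. Q.E.D.

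We next show that the exponent cannot be raised above one. We use the flatness theorem of Reis and Rothvoss [11, Theorem 8]. It provides integers $\omega(n)=O(n\log^2(2n))$ with the following property. If a convex body in a space of dimension at most $n$ misses a full-rank lattice, then some nonzero vector of the dual lattice varies by less than $\omega(n)$ on the body. Our certificate is a run of Lenstra's recursion [9] in which no step has more than one branch.

THEOREM 3. *If $\rho>\omega(n)r$, then the inequality $\rho>r$ has a certificate which can be verified in time polynomial in the size of the LP-system and in $\log r$.*

PROOF. The certificate begins with a point $x\in D$ and an integer vector $z$ such that $ze=0$ and $x+\eta z\notin D$ for all $\eta>0$. These properties can be checked by linear programming. Put

$$T=\{t\in[0,r]^n\mid F(t)\ge xt,\ zt\le-1\}.$$

This is the projection of an explicitly given polyhedron. If $T$ has no integer point, then $zt\ge0$ for every constraint of $C^r$ which is tight at $x$. Then $x+\eta z\in C^r\setminus D$ for small $\eta>0$, and $\rho>r$.

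The rest of the certificate proves that $T$ has no integer point. It lists integer vectors $a_1,\dots,a_j$ and integers $b_1,\dots,b_j$, with $0\le j\le n$. Let $L_0=\mathbb R^n$ and $L_i=\{t\in L_{i-1}\mid a_it=b_i\}$. We require that

(i) $|a_it-b_i|<1$ on $T\cap L_{i-1}$ for each $i$, and

(ii) $T\cap L_j$ or $\mathbb Z^n\cap L_j$ is empty.

Both conditions can be checked in polynomial time. By (i), every integer point of $T$ lies in $L_j$, so by (ii) there is none.

We now construct a short certificate. Write $\omega=\omega(n)$. Take a vertex $x^1$ of $C^{\omega r}$ outside $D$, and a point $x^0\in D$ of polynomial size. Let $x$ be the last point of $D$ on the segment from $x^0$ to $x^1$, and obtain $z$ by clearing the denominators of $x^1-x$. Then $T$ misses $\omega^{-1}\mathbb Z^n$. Indeed, a common point $t$ would have $\omega t\in\Gamma_{\omega r}$, hence $x^1t\ge F(t)\ge xt$ and $zt\ge0$.

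If $T$ is empty, take $j=0$. Otherwise, consider the points of $\omega^{-1}\mathbb Z^n$ in $[-1,r+1]^n$. The maximum-norm distance from any of them to $T$ is the positive value of a linear program of polynomial size. So there is $\sigma\in(0,1)$, with $\log(1/\sigma)$ polynomially bounded, such that the closed Euclidean $\sigma$-neighborhood $T'$ of $T$ also misses $\omega^{-1}\mathbb Z^n$.

Suppose that $L_i$ has been constructed, meets $T$, and contains an integer point $t^0$. Since $t^0\notin T$, the dimension of $L_i$ is positive. Let $\Lambda=\mathbb Z^n\cap(L_i-t^0)$. The body $T'\cap L_i$ misses $t^0+\omega^{-1}\Lambda$, and the dual of $\omega^{-1}\Lambda$ is $\omega\Lambda^*$. By flatness, some nonzero $a\in\Lambda^*$ varies by less than $1$ on this body. The body contains a ball of $L_i$ of radius $\sigma$, so $\|a\|\le1/\sigma$.

Since $\Lambda$ is a primitive sublattice of $\mathbb Z^n$, the vector $a$ is the orthogonal projection onto $L_i-t^0$ of an integer vector $a_{i+1}$. By subtracting an integer combination of $a_1,\dots,a_i$ we can arrange that

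$$\|a_{i+1}\|\le1/\sigma+\|a_1\|+\dots+\|a_i\|.$$

By induction $\|a_{i+1}\|\le2^i/\sigma$. As $a_{i+1}t$ varies by less than $1$ on $T\cap L_i$, some integer $b_{i+1}$ satisfies (i), and it too has polynomial size. The dimension of $L_i$ drops at each step, so (ii) holds after at most $n$ steps. Q.E.D.

Enlarging the gap further does not make the problem easy.

THEOREM 4. *Let $\gamma(n)$ be a positive integer computable, in binary, in time polynomial in $n$. It is coNP-hard to distinguish LP-systems with $\rho=1$ from those with $\rho>\gamma(n)$.*

PROOF. It is NP-complete to decide whether a graph on the vertices $1,\dots,k$ has a cut with at least $K\ge1$ edges [7]. Take the players $0,1,\dots,k+1$ and write $\gamma=\gamma(k+2)$. Define

$$Q=\Big\{\xi\in[0,1]^{k+1}\ \Big|\ \sum_{\text{edges }ij}|\xi_i-\xi_j|+\frac{\xi_{k+1}}{\gamma+1}\le K-\frac12\Big\},\qquad F(t)=\min_{\xi\in Q}\sum_{i=1}^{k+1}\xi_i(t_i-t_0).$$

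Introducing a variable for each absolute value and dualizing gives an LP-system of polynomial size. Its dual payoffs are the vectors $(-\sum_i\xi_i,\xi)$ with $\xi\in Q$.

If every cut has at most $K-1$ edges, then by convexity $Q$ is the whole cube. The coalitions $\{i\}$ and $N\setminus\{i\}$ impose $0\le x_i\le1$ for $i\ge1$, so $C=D$.

Otherwise $Q$ is a full-dimensional proper subset of the cube, and some point of the cube violates one of its facet inequalities. The normal of that facet is $(a,1/(\gamma+1))$ with $a\in\mathbb Z^k$. Here $a\ne0$, because $1/(\gamma+1)\le K-1/2$. If $C^r=D$, a nonzero multiple of this normal equals $(t_i-t_0)_{i\ge1}$ for some $t\in\Gamma_r$. This forces $r\ge\gamma+1$. Q.E.D.

Lemma 1 and Theorems 1, 3 and 4 combine as follows.

COROLLARY 1. *Given an LP-system and $r$, consider the problem of distinguishing $\rho\le r$ from $\rho>\gamma(n)r$, with $\gamma$ as in Theorem 4. It is $\Pi_2^p$-complete if $\gamma(n)\le n^{1-\varepsilon}$ for a fixed $\varepsilon\in(0,1)$, and coNP-complete if $\gamma(n)\ge\omega(n)$. In particular, neither Theorem 1 nor Theorem 2 holds with $\omega(n)$ in place of $n^{1-\varepsilon}$, unless NP = coNP.*

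REMARK. These results also hold for Owen's linear production games, in which all data and variables are nonnegative. Write $|u|$ for the sum of the coordinates of $u$. After bounding $|u|$ on the dual vertices, adding a slack coordinate and rescaling, any LP-system takes the form

$$F(t)=\min\{uB't\mid u\ge0,\ |u|=1,\ uA'\ge0\}\qquad(t\ge0).$$

Choose $K>0$ larger than the absolute values of the entries of $A'$. Replace the constraints by $u\ge0$, $|u|\ge1$ and, in every coordinate, $uA'+K|u|\ge K$. Add $K'|u||t|$ to the objective. For large $K'$ this is the dual of a linear production problem.

The vertices of the new feasible set have polynomial size and do not depend on $K'$. Hence a sufficiently large $K'$ of polynomial size forces $|u|=1$ at an optimal vertex. The new value is $F(t)+K'|t|$. So $D$ and every $C^r$ are translated by $K'e$, and $\rho$ is unchanged.

**4. Coincidence without replication.** Let the vertices of a bipartite graph be divided among the players. Let $F(t)$ be the largest size of a fractional matching in which each vertex of player $j$ has capacity $t_j$. Then $V(S)$ is the size of a largest matching on the vertices owned by $S$. The dual payoffs arise from minimum fractional vertex covers, each player receiving the total weight of the vertices he owns. We call this an unweighted assignment game of *width* $w$ if no player owns more than $w$ vertices.

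For width one, $C=D$ by [15]. For every width the constraint matrix is zero-one and totally unimodular. The only hypothesis of Theorems 4 and 5 of [13] which can fail is that the ownership matrix be the identity.

THEOREM 5. *Deciding whether $C=D$ is $\Pi_2^p$-complete for unweighted assignment games of width three.*

PROOF. Membership follows from Lemma 1. For hardness, start from a formula $\forall p\,\exists p'\,\varphi$. Replace the occurrences of each variable $z_0$ by new existential variables $z_1,\dots,z_j$, and add the clauses expressing $z_0\Rightarrow z_1\Rightarrow\dots\Rightarrow z_j\Rightarrow z_0$. Now each universal literal occurs at most once and each existential literal at most twice. Each clause has at most three literals, on distinct variables.

Take a pair of players for each universal variable $p_i$. Player $(i,1)$ represents the occurrence of $p_i$, and $(i,0)$ that of its negation. Each occurrence of an existential literal is represented by its own single. We also form *markets* $(L,L')$, consisting of sets of two and three players respectively. In doing so we create further pairs, called *spare*, and further singles.

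(i) For each clause, $L$ is a new spare pair. The set $L'$ consists of the representatives of its occurrences, filled up to three members by players $(i,1)$ of new spare pairs.

(ii) For every two occurrences of an existential variable with opposite signs, $L$ consists of their representatives. The set $L'$ consists of a new single and the players $(i,1),(i',1)$ of two new spare pairs.

Number all the pairs $1,\dots,l$. For each market the graph has a component $K_{2,3}$, whose vertices are owned, one each, by the members of $L$ on one side and of $L'$ on the other. The rest of the graph is a *chain*. In it, player $(i,b)$ owns two vertices $u_{ib}$ and $v_{ib}$, and the edges are

$$u_{ib}v_{i,1-b}\quad(i\le l),\qquad u_{ib}v_{i+1,b'}\quad(i<l),\qquad b,b'\in\{0,1\}.$$

A member of a pair enters at most one market, and a single at most three. So the game has width three.

We compute $D$. The unique minimum fractional cover of $K_{2,3}$ is $1$ on the smaller side and $0$ on the larger. In the chain, the edges $u_{ib}v_{i,1-b}$ form a perfect matching. Its minimum covers therefore give weights $\alpha_{ib}$ to $u_{ib}$ and $1-\alpha_{ib}$ to $v_{i,1-b}$, subject only to

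$$0\le\alpha_{ib}\le1,\qquad \alpha_{ib}\ge\alpha_{i+1,b'}.$$

Player $(i,b)$ receives $1+\alpha_{ib}-\alpha_{i,1-b}$ from the chain. The differences $\alpha_{i1}-\alpha_{i0}$ can be any numbers whose absolute values sum to at most one. Thus $D=\bar x+O$, where $\bar x_j$ is the number of sets $L$ containing $j$, plus one if $j$ belongs to a pair.

A market contributes $\min(|S\cap L|,|S\cap L'|)$ to $V(S)$. Call $S$ *admissible* if $|S\cap L|\le|S\cap L'|$ in every market. An admissible coalition which splits no pair has $V(S)=\bar x(S)$. A coalition of type $p$ obtains exactly $l-1$ from the chain. It therefore has $V(S)\le\bar x(S)-1$, with equality exactly when it is admissible.

We claim that $C=D$ if and only if there is an admissible coalition of every type.

Suppose that there is, and let $\bar x+z\in C$. Deleting one single or one pair from $N$ leaves an admissible coalition, because no set $L'$ loses two members. Hence $z$ has nonpositive sum on every single and every pair. Since $z(N)=0$, all these sums vanish. The admissible coalitions of the various types give $\sum_iz_{ip_i}\ge-1$ for all $p$. So $z\in O$.

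Suppose instead that no coalition of type $p$ is admissible. For every $S$, the surplus $\bar x(S)-V(S)$ is a nonnegative integer. It is at least $-x^p(S)$, because $\bar x+x^p\in D$. If $S$ is of type $p$, then $x^p(S)=-1$ and the surplus is at least $2$. For any other $S$ with $x^p(S)<0$, we have $x^p(S)\ge-1+1/l$ and the surplus is at least $1$. Hence $\bar x+(1+1/l)x^p$ lies in $C\setminus D$. This proves the claim.

Finally, suppose that the formula is true, and fix a type. Extend the corresponding values of the universal variables to a satisfying assignment. Take the coalition of this type whose singles are the representatives of true occurrences and all the new singles of (ii). It is admissible.

Conversely, suppose that every type has an admissible coalition. Fix values of the universal variables and put $p_i=0$ on all spare pairs. By (i), an admissible coalition of this type contains a representative of an occurrence in every clause. By (ii), it contains no two representatives of opposite existential occurrences. The universal occurrences which it represents are true by its type. Making all the represented occurrences true therefore satisfies $\varphi$. Q.E.D.

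REMARK. Three is the least width for which Theorem 5 holds, unless NP = coNP. For width two, membership in the core can be tested in polynomial time [1, Corollary 1]. The proof of Lemma 1 then places the problem in coNP.
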